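\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{\textbf{A short proof of the approximation theorem for topological DeepONets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A Deep Operator Network (DeepONet) represents an operator by a sum of products,
with one factor depending on the input and the other on the output variable.
Ismailov proved that such networks uniformly approximate every continuous
operator $G:V\to C(K;\mathbb{R}^m)$, where $V$ is a compact subset of a
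Hausdorff locally convex space and $K\subset\mathbb{R}^d$ is compact. We give a
short proof of this theorem in its full generality. The functions
$e^{f(u)}e^{\omega\cdot y}$ already have the required product form and span a
dense subalgebra of $C(V\times K)$, so the activation has to approximate only
one function, $e^t$. The proof needs no partition of unity and no universality
theorem for the branch or the trunk. It also gives the Chen--Chen theorem with
point sensors, without a discretization step.
\end{abstract}

\section{Introduction}

In operator learning, a neural network is asked to reproduce a mapping whose
values are functions. The DeepONet of Lu et al.\ \cite{Lu} does this with two
networks. A \emph{branch} reads finitely many measurements of the input $u$, a
\emph{trunk} reads the point $y$, and their outputs are combined into an
approximation
\[
G(u)(y)\approx\sum_{k=1}^N a_k(u)\,\phi_k(y).
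\]
The architecture rests on a theorem of Chen and Chen \cite{Chen}, in which $u$
is a continuous function and the measurements are its values at finitely many
points.

Ismailov \cite[Theorem~3.1]{Ism} extended that theorem to inputs from any
Hausdorff locally convex space $X$, with continuous linear functionals as
measurements. His \emph{topological DeepONets} have since been implemented by
Shukla and Karniadakis \cite{SK}. Zappala \cite{Zap} has obtained related
results for a different architecture, whose encoder is built from a partition
of unity.

The proof in \cite{Ism} has three stages. First, the multivariate universal
approximation theorem supplies a ridge approximant for each function in $G(V)$.
Next, finitely many of these approximants are glued by a partition of unity on
$G(V)$. Finally, the resulting coefficients are approximated by means of a
universality theorem for networks on $X$ \cite[Theorem~2.1]{Ism}, which is
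itself proved by applying the Stone--Weierstrass theorem to exponentials of
linear functionals.

The simplest earlier route known to us is that of Mekkaoui, Pham and Warin
\cite[Section~2.2]{MPW}. It is written for inputs that are probability measures,
but adapts to the present setting. They apply the Stone--Weierstrass theorem on
the product of the input and output domains, obtaining a sum of products of
continuous functions of several variables. They then apply the multivariate
universal approximation theorem to both factors of each product. A similar
scheme appears in \cite[Lemma~A.2]{Bary}.

The purpose of this paper is to show that one density argument is enough. We
also work on the product $V\times K$, but only with the exponentials
\begin{equation}\label{eq:split}
e^{f(u)+\omega\cdot y}=e^{f(u)}\,e^{\omega\cdot y},
\qquad f\in X^*,\quad \omega\in\mathbb{R}^d.
\end{equation}
The left-hand side shows that these functions span an algebra. The right-hand
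side shows that each of them becomes a DeepONet once $e^t$ is replaced by a
network in one variable, and the hypothesis on the activation provides such a
network by definition.

The ingredients are known. The use of exponentials or cosines with the
Stone--Weierstrass theorem is classical in ridge approximation
\cite{DS,HSW,Pinkus}, and we take its locally convex form from
\cite{IsmTVS,Ism}. The passage to the product space appears in \cite{MPW,Bary}.
Our contribution is to join the two through \eqref{eq:split}, factoring the
exponential \emph{before} the activation is introduced. This makes the remaining
stages of the earlier proofs unnecessary.

Section~2 contains the definitions and the two textbook facts that we use.
Section~3 proves the theorem, derives the Chen--Chen theorem, and compares the
proofs. Section~4 gives examples, and Section~5 concludes.

\section{Networks on locally convex spaces}

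All vector spaces are real and all compact sets are nonempty. We write $X$ for a
Hausdorff locally convex space and $X^*$ for the space of continuous linear
functionals on it. We give $\mathbb{R}^m$ the maximum norm $\|\cdot\|$; by
equivalence of norms, the results hold for any other choice. For a compact space
$Z$, the spaces $C(Z)$ and $C(Z;\mathbb{R}^m)$ carry the uniform norm
$\|\cdot\|_Z$. Our terminology follows \cite{Chen,Ism}.

\begin{definition}[Topological neural network]\label{def:net}
A \emph{topological neural network} on $X$ with activation
$\sigma:\mathbb{R}\to\mathbb{R}$ and one hidden layer of $r$ neurons is a map
\[
a(u)=\sum_{i=1}^r c_i\,\sigma\bigl(f_i(u)-\theta_i\bigr),\qquad u\in X,
\]
where $c_i\in\mathbb{R}^m$, $f_i\in X^*$ and $\theta_i\in\mathbb{R}$.
\end{definition}

\begin{definition}[Tauber--Wiener function]\label{def:TW}
We call $\sigma\in C(\mathbb{R})$ a \emph{Tauber--Wiener function} if, on each
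compact interval, every continuous function is a uniform limit of finite sums
\begin{equation}\label{eq:sum}
s(t)=\sum_i \gamma_i\,\sigma(w_it-\theta_i),
\qquad \gamma_i,w_i,\theta_i\in\mathbb{R}.
\end{equation}
\end{definition}

A family of functions \emph{separates the points} of a set if, for any two
distinct points of the set, some member of the family takes different values at
them. We use the following two facts, both of which are also used in \cite{Ism}.

\begin{itemize}
\item[1)] \emph{Hahn--Banach} \cite[Chapter~3]{Rudin}. The dual $X^*$ separates
the points of $X$.
\item[2)] \emph{Stone--Weierstrass} \cite{Stone}. If $Z$ is a compact Hausdorff
space, then every subalgebra of $C(Z)$ that contains the constants and separates
the points of $Z$ is dense in $C(Z)$.
\end{itemize}

\section{Operator approximation by topological DeepONets}

The following is \cite[Theorem~3.1]{Ism}. Its last sentence is an addition that
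the proof gives without extra work.

\begin{theorem}\label{thm:main}
Let $X$ be a Hausdorff locally convex space, let $V\subset X$ and
$K\subset\mathbb{R}^d$ be compact, and let $\sigma\in C(\mathbb{R})$ be a
Tauber--Wiener function. Given a continuous operator
$G:V\to C(K;\mathbb{R}^m)$ and $\varepsilon>0$, one can find $N\ge1$,
topological neural networks $a_k:X\to\mathbb{R}^m$, and parameters
$\omega_k\in\mathbb{R}^d$, $\zeta_k\in\mathbb{R}$ $(k=1,\dots,N)$ such that
\begin{equation}\label{eq:main}
\sup_{u\in V}\ \sup_{y\in K}
\left\|G(u)(y)-\sum_{k=1}^N a_k(u)\,\sigma(\omega_k\cdot y+\zeta_k)\right\|
<\varepsilon.
\end{equation}
Each $a_k$ can be taken to have a single neuron, with its functional in any
prescribed linear subspace $F\subset X^*$ that separates the points of $V$.
\end{theorem}

\begin{proof}
If no subspace is prescribed, take $F=X^*$, which separates points by the
Hahn--Banach theorem. Let $\mathcal{N}\subset C(V\times K)$ be the linear span
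of the products
\begin{equation}\label{eq:product}
\sigma\bigl(f(u)-\theta\bigr)\,\sigma(\omega\cdot y+\zeta),
\qquad f\in F,\quad \omega\in\mathbb{R}^d,\quad \theta,\zeta\in\mathbb{R}.
\end{equation}
We first show that $\mathcal{N}$ is dense.

Fix $f\in F$ and $\omega\in\mathbb{R}^d$, and let $I$ be a compact interval
containing $f(u)$ and $\omega\cdot y$ for all $u\in V$, $y\in K$. Choose sums
$s_n$ of the form \eqref{eq:sum} that converge to $e^t$ uniformly on $I$. They
are uniformly bounded on $I$, so
\[
s_n\bigl(f(u)\bigr)\,s_n(\omega\cdot y)\longrightarrow
e^{f(u)}\,e^{\omega\cdot y}\qquad\text{uniformly on }V\times K.
\]
Multiplying out shows that the left-hand side lies in $\mathcal{N}$. Hence the
closure of $\mathcal{N}$ contains
\[
\mathcal{E}=\operatorname{span}
\bigl\{e^{f(u)+\omega\cdot y}:\ f\in F,\ \omega\in\mathbb{R}^d\bigr\}.
\]
The space $\mathcal{E}$ contains $1$, and it is an algebra because exponents
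add. It separates the points of $V\times K$, since the functions $e^{f(u)}$
distinguish first coordinates and the functions $e^{\omega\cdot y}$ distinguish
second coordinates. By the Stone--Weierstrass theorem, $\mathcal{E}$ is dense in
$C(V\times K)$, and therefore so is $\mathcal{N}$.

The map $(u,y)\mapsto G(u)(y)$ is continuous at every $(u_0,y_0)\in V\times K$,
because
\[
\|G(u)(y)-G(u_0)(y_0)\|\le\|G(u)-G(u_0)\|_K+\|G(u_0)(y)-G(u_0)(y_0)\|.
\]
For $j=1,\dots,m$, choose an element of $\mathcal{N}$ at distance less than
$\varepsilon$ from the $j$th coordinate of this map. Multiply it by the $j$th
standard basis vector and sum over $j$. The result is a finite sum of products
\eqref{eq:product} with coefficients $c_k\in\mathbb{R}^m$, and
\eqref{eq:main} holds with $a_k(u)=c_k\,\sigma(f_k(u)-\theta_k)$.
\end{proof}

\begin{remark}
Let $\mathcal{B}(u)$ be the matrix with columns $a_k(u)$, and let
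$\mathcal{T}(y)$ be the column vector with entries
$\sigma(\omega_k\cdot y+\zeta_k)$. The sum in \eqref{eq:main} equals
$\mathcal{B}(u)\mathcal{T}(y)$, so the matrix formulation
\cite[Theorem~3.2]{Ism} is proved as well.
\end{remark}

To recover the Chen--Chen theorem, \cite{Ism} replaces general functionals by
point evaluations, using the Riesz representation theorem, the Arzel\`a--Ascoli
theorem and Riemann sums. Here we can use point evaluations from the start.

\begin{corollary}[Chen and Chen {\cite[Theorem~5]{Chen}}]
Let $K_1$ be a compact Hausdorff space, for instance a compact subset of a
Banach space. Let $V\subset C(K_1)$ and $K_2\subset\mathbb{R}^d$ be compact, let
$G:V\to C(K_2)$ be continuous, and let $\sigma\in C(\mathbb{R})$ be a
Tauber--Wiener function. For each $\varepsilon>0$ there are $N,r\ge1$, points
$x_1,\dots,x_r\in K_1$, real numbers $c_k,\xi_{kj},\theta_k,\zeta_k$ and vectors
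$\omega_k\in\mathbb{R}^d$ such that
\[
\left|G(u)(y)-\sum_{k=1}^N c_k\,
\sigma\Bigl(\sum_{j=1}^r\xi_{kj}u(x_j)-\theta_k\Bigr)\,
\sigma(\omega_k\cdot y+\zeta_k)\right|<\varepsilon
\]
whenever $u\in V$ and $y\in K_2$.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:main}, take $X=C(K_1)$, $K=K_2$ and $m=1$, and let $F$ be
the span of the evaluations $u\mapsto u(x)$, $x\in K_1$. Distinct functions
differ at some point, so $F$ separates the points of $V$. Let $x_1,\dots,x_r$
include all the points that occur in $f_1,\dots,f_N$.
\end{proof}

The approximant in the corollary is the inner product of a vector depending
continuously on $(u(x_1),\dots,u(x_r))$ with a vector depending continuously on
$y$. This is the form used in \cite[Theorem~2]{Lu}.

\begin{remark}
The proof of Theorem~\ref{thm:main} uses only the tools that \cite{Ism} needs
for its preliminary Theorem~2.1. It omits the density theorem for ridge networks
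on $K$, the finite cover of $G(V)$, the partition of unity, the coefficient
maps, and the estimates that link these steps. Compared with the argument of
\cite{MPW}, it omits the intermediate functions of several variables and both
applications of the multivariate universal approximation theorem.

The order of the steps matters. Applying \cite[Theorem~2.1]{Ism} to the space
$X\times\mathbb{R}^d$ would produce neurons
$\sigma(f(u)+\omega\cdot y-\theta)$, which in general do not split into a branch
factor and a trunk factor. The exponentials do split, so we separate the
variables first and introduce $\sigma$ afterwards.
\end{remark}

\begin{remark}
Little is concealed in the appeal to the Stone--Weierstrass theorem. A reader
who prefers to avoid it can verify the density of $\mathcal{E}$ by Bernstein's
classical argument, with the quadratic estimate familiar from Korovkin's theorem
(see \cite{Alt}). We include this optional verification without any claim of
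novelty.

Let $Z=V\times K$, $g\in C(Z)$ and $\delta>0$. The set
$S=\{(z,z')\in Z^2:|g(z)-g(z')|\ge\delta\}$ is compact, and each pair in $S$ is
separated by one of the exponentials spanning $\mathcal{E}$. Being separated by
a given exponential is an open condition, so finitely many exponentials suffice
for all of $S$. Rescale them by positive constants to obtain a map
$\rho=(\rho_1,\dots,\rho_q):Z\to[0,1]^q$. The Euclidean distance
$|\rho(z)-\rho(z')|$ is bounded away from zero on $S$, and $g$ is bounded. Hence
there is a constant $C>0$ with
\[
|g(z)-g(z')|\le\delta+C\,|\rho(z)-\rho(z')|^2,\qquad z,z'\in Z.
\]
For $n\ge1$ and $\alpha\in\{0,\dots,n\}^q$, choose $z_\alpha\in Z$ with
$\rho(z_\alpha)$ as close as possible to $\alpha/n$. Then
$|\rho(z)-\rho(z_\alpha)|\le2|\rho(z)-\alpha/n|$ for all $z\in Z$. The functions
\[
\beta_\alpha=\prod_{i=1}^q\binom{n}{\alpha_i}
\rho_i^{\alpha_i}(1-\rho_i)^{n-\alpha_i}
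\]
belong to the algebra $\mathcal{E}$, are nonnegative, and sum to $1$. The
formula for the variance of a binomial distribution gives
$\sum_\alpha\beta_\alpha|\rho-\alpha/n|^2=\sum_i\rho_i(1-\rho_i)/n\le q/(4n)$.
Therefore, everywhere on $Z$,
\[
\Bigl|g-\sum_\alpha g(z_\alpha)\beta_\alpha\Bigr|
\le\delta+4C\sum_\alpha\beta_\alpha\,|\rho-\alpha/n|^2
\le\delta+\frac{Cq}{n},
\]
which is less than $2\delta$ for large $n$.
\end{remark}

\section{Examples of measurements in Theorem~\ref{thm:main}}

The choice $F=X^*$ covers all the examples in \cite[Section~4]{Ism}. Smaller
separating families are often available. The idea of building the first layer of
a network from such a family is known; see, for example, \cite{CST}.

\medskip

\noindent\textbf{Example 1.}
For $X=c_0$ or $X=\ell_p$, $1\le p\le\infty$, take $F$ to be the span of the
coordinate functionals. The branch then reads only finitely many terms of the
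input sequence.

\medskip

\noindent\textbf{Example 2.}
For $X=L_p(\mathbb{R}^n)$, $1\le p\le\infty$, take $F$ to be the span of the
functionals $u\mapsto\int_Q u(x)\,dx$, where $Q$ is a cube. They are continuous
by H\"older's inequality and separate points by the Lebesgue differentiation
theorem. The branch then reads finitely many local averages.

\medskip

\noindent\textbf{Example 3.}
On the Schwartz space $\mathcal{S}(\mathbb{R}^n)$, and on the space
$\mathcal{D}(U)$ of test functions on an open set $U\subset\mathbb{R}^n$, point
evaluations are continuous and separate points. Ordinary point sensors therefore
suffice on these non-normable spaces too.

\section{Conclusion}

The approximation theorem for topological DeepONets follows from two
observations. The exponentials $e^{f(u)+\omega\cdot y}$ span a dense subspace of
$C(V\times K)$, and each of them is a uniform limit of products of a branch
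network and a trunk network. The argument retains the generality of \cite{Ism}
and works with any separating space of measurements, so it proves the Chen--Chen
theorem at the same time.

\begin{thebibliography}{99}

\bibitem{Alt}
F. Altomare, Korovkin-type theorems and approximation by positive linear
operators, \emph{Surv. Approx. Theory} 5 (2010), 92--164.

\bibitem{Bary}
\emph{Barycentric DeepONet for regression with functional predictors and
metric-space-valued functional responses}, preprint, arXiv:2612.07111, 2026.

\bibitem{Chen}
T. Chen and H. Chen, Universal approximation to nonlinear operators by neural
networks with arbitrary activation functions and its application to dynamical
systems, \emph{IEEE Trans. Neural Netw.} 6 (1995), 911--917.

\bibitem{CST}
C. Cuchiero, P. Schmocker and J. Teichmann, Global universal approximation of
functional input maps on weighted spaces, arXiv:2306.03303, 2023.

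\bibitem{DS}
P. Diaconis and M. Shahshahani, On nonlinear functions of linear combinations,
\emph{SIAM J. Sci. Statist. Comput.} 5 (1984), 175--191.

\bibitem{HSW}
K. Hornik, M. Stinchcombe and H. White, Multilayer feedforward networks are
universal approximators, \emph{Neural Networks} 2 (1989), 359--366.

\bibitem{IsmTVS}
V. E. Ismailov, Universal approximation theorem for neural networks with inputs
from a topological vector space, \emph{Inform. Process. Lett.} 193 (2026),
106623.

\bibitem{Ism}
V. E. Ismailov, Topological DeepONets and a generalization of the Chen--Chen
operator approximation theorem, arXiv:2603.11972, 2026.

\bibitem{Lu}
L. Lu, P. Jin, G. Pang, Z. Zhang and G. E. Karniadakis, Learning nonlinear
operators via DeepONet based on the universal approximation theorem of
operators, \emph{Nat. Mach. Intell.} 3 (2021), 218--229.

\bibitem{MPW}
S. Mekkaoui, H. Pham and X. Warin, Learning operators on labelled conditional
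distributions with applications to mean field control of non exchangeable
systems, arXiv:2603.21683, 2026.

\bibitem{Pinkus}
A. Pinkus, Approximation theory of the MLP model in neural networks,
\emph{Acta Numer.} 8 (1999), 143--195.

\bibitem{Rudin}
W. Rudin, \emph{Functional Analysis}, 2nd ed., McGraw-Hill, 1991.

\bibitem{SK}
K. Shukla and G. E. Karniadakis, Fixed and adaptive topological DeepONets:
functional measurements on Hausdorff locally convex spaces, arXiv:2608.06428,
2026.

\bibitem{Stone}
M. H. Stone, The generalized Weierstrass approximation theorem,
\emph{Math. Mag.} 21 (1948), 167--184, 237--254.

\bibitem{Zap}
E. Zappala, Universal approximation of continuous maps between topological
vector spaces, arXiv:2609.07942, 2026.

\end{thebibliography}

\end{document}
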